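\documentclass[11pt]{article}
\usepackage[textwidth=6.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQm}{\mathcal{Q}^d_{\tau_{\min},f_{\min},f_{\max}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{\MakeUppercase{A short proof of adaptive scale selection in manifold inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}
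\maketitle

\begin{abstract}
A submanifold $M$ can be estimated from a random sample by filling in the convex hull of every subset of radius at most $t$. Divol proposed a data-driven scale $t_\lambda$, depending on a slope $\lambda$. His main theorem places $t_\lambda$ between the scale $t^*$ at which these hulls project onto $M$ and roughly $t^*/\lambda$, outside an event of probability about $n^{-b}$. We give a short, self-contained proof. Its geometric part is a degree argument, and both inequalities come from one lemma on edges of prescribed length. We also show that the stated probability bound is false when both $\lambda>1/2$ and $b>1$. In every other case we prove it, without its logarithmic factor. The adaptivity of the estimator follows for the whole range of slopes originally announced.
\end{abstract}

\section{Introduction}

In manifold inference, one observes an i.i.d.\ sample $\XX_n=\{X_1,\dots,X_n\}$ from a law $\mu$ carried by an unknown submanifold $M\subseteq\R^D$ of dimension $d\geq1$. One looks for a set $\hat M$ whose Hausdorff risk $\E[d_H(\hat M,M)]$ is small. We work in the usual model $\QQm$. The manifold is compact, connected, of class $\mathcal C^2$ and without boundary, its reach $\tau$ is at least $\tau_{\min}$, and $\mu$ has a density $f$ with $0<f_{\min}\leq f\leq f_{\max}$. The minimax risk on this model is of order $(\ln n/n)^{2/d}$ \cite{GPVW12,KZ15}. Divol \cite{Div21} constructed an estimator that reaches this rate without being given any parameter of the model.

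His construction is as follows. Write $r(\sigma)$ for the radius of the smallest closed ball containing $\sigma$. For a finite set $A\subseteq M$, the $t$-convex hull and the convexity defect function \cite{ALS13} are
\[
\Conv(t,A):=\bigcup_{\sigma\subseteq A,\ r(\sigma)\leq t}\Conv(\sigma),
\qquad h(t,A):=\sup_{y\in\Conv(t,A)}d(y,A).
\]
Both are nondecreasing in $t$. Let $\Rad(A)$ be the set of positive radii $r(\sigma)$, $\sigma\subseteq A$, and let $\pi_M$ be the nearest-point projection on $M$. The scale one would like to use and the scale selected from the data are, with $\inf\emptyset=+\infty$,
\begin{align*}
t^*(A)&:=\inf\{t<\tau:\ \pi_M(\Conv(t,A))=M\},\\
t_\lambda(A)&:=\inf\{t\in\Rad(A):\ h(t,A)\leq\lambda t\}.
\end{align*}
The estimator is $\Conv(t_\lambda(\XX_n),\XX_n)$. Its analysis rests on comparing these two scales.

\begin{theorem}\label{thm:main}
Fix $\mu\in\QQm$, $b>0$ and $0<\lambda\leq1$. Put $m:=\lfloor1/\lambda\rfloor$ and $u_n:=((\ln n)^2/n)^{1/d}$.
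\begin{enumerate}
\item If $\lambda<(1+b)^{-1/d}$, then, outside an event of probability $o(n^{-b})+O(n^{-m})$,
\begin{equation}\label{eq:main}
t^*(\XX_n)<t_\lambda(\XX_n)\leq\frac{t^*(\XX_n)}{\lambda}\,(1+5u_n).
\end{equation}
\item If $\mu$ is uniform on a circle and $\lambda>(1+b)^{-1}$, then, for large $n$,
\begin{equation}\label{eq:circle}
\Pb\big(t_\lambda(\XX_n)<t^*(\XX_n)\big)\geq n^{-b}.
\end{equation}
\item For every $\mu$ and every $\lambda<1$, there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:sharp}
\Pb\big(t_\lambda(\XX_n)<t^*(\XX_n)\big)\geq c\,n^{-m}.
\end{equation}
\end{enumerate}
\end{theorem}

Points 1 and 2 are the two parts of Divol's main theorem \cite[Theorem 4.6]{Div21}, with one necessary correction. That theorem is stated for $0<b\leq2$, with a constant depending on the model and on $\lambda$ in place of $5$. Its failure probability in point 1 is $c(\ln n)^an^{-b}$, where $a=d-1$ if $b<2$ and $a=(d-1)\vee2$ if $b=2$. There are three cases.
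\begin{itemize}
\item If $b<m$, point 1 gives this bound, with $c=1$.
\item If $b=m$, then $d\geq2$, because $d=1$ forces $b<1/\lambda-1<m$. Thus $a\geq1$, and point 1 again gives the bound with $c=1$.
\item If $b>m$, that is, if $b>1$ and $\lambda>1/2$, \emph{the bound is false for every $\mu$}, by point 3. An example is $d=2$, $b=2$, $\lambda=0.55$.
\end{itemize}
We therefore recover the statement in every case in which it is true. The discrepancy arises at the start of the proof of the lower bound in \cite{Div21}. There, the probability of finding three observations within distance $2t$ is bounded by $C(nt^d)^2$, which omits a factor $n$ for the choice of the first one. The adaptivity theorem is unaffected (Corollary \ref{cor:adaptive}), and a small change in the selection rule restores the bound in the third case (Remark \ref{rem:repair}). As in Divol's proof, $\lambda$ is fixed before $n$ tends to infinity. This is unavoidable, since for a given sample $t_\lambda=+\infty$ once $\lambda$ is small.

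The proof of point 1 has three steps. First, a local average of the sample points defines a map from $M$ to itself that is homotopic to the identity, hence onto. This bounds $t^*(\XX_n)$ by $d_H(\XX_n,M)$. Second, Lemma \ref{lem:edge} produces an edge of prescribed length with an empty ball around its midpoint. With a precise length and no ball, it gives the upper bound in \eqref{eq:main}. With a rough length and a large ball, it makes the selection of any given small scale unlikely. Third, a scale can only be selected if $m+2$ observations cluster at that scale, so that a single convergent series accounts for all small scales.

\subsection*{Related work}

The only earlier proof we know of is that of \cite{Div21}. It controls $t^*$ through Delaunay triangulations of the projections of the sample on tangent spaces. Its upper bound uses second-order estimates on volumes of annuli, a random greedy packing and Bernstein's inequality. Its lower bound is a separate argument, based on Besicovitch's covering theorem, sets of equal mass, a concentration inequality for occupancy counts and a comparison between different slopes. None of these is needed below. We do keep two of Divol's ideas: looking for isolated edges in many disjoint regions of nearly minimal density, and placing the scales on a geometric grid.

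Our tools are classical. The averaging map is the usual map to the nerve of a cover. Projections of simplices on a set of positive reach are studied in \cite{AM19}, and the fundamental class is used to control Hausdorff distances in \cite{AFMM23,BO26}. Lemma \ref{lem:hull} is known in a sharper form \cite{ALS13}. The appendix of \cite{Flo26} contains a similar computation and related estimates for samples closer to $M$ than the reach, and we claim no priority for the deterministic statements of Section \ref{sec:approx}. Edges with an empty diametral ball form the Gabriel graph, whose longest edges are studied in \cite{SST26}. Poissonization is standard for such graphs \cite{Pen03}, and the comparison we use amounts to a bound on the ratio of binomial to Poisson probabilities, for which see \cite{DSW19}. Lemma \ref{lem:cover} is the standard net argument for the covering radius, a quantity studied more finely in \cite{RS15}.

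\section{Background on reach and volumes}\label{sec:background}

From now on $\mu$ is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\mu$ and on fixed parameters such as $\lambda$, but not on $n$ or on the scales. We write $\BB(x,r)$ for the open Euclidean ball, which is empty if $r\leq0$, and $\BB_M(x,r):=\BB(x,r)\cap M$. The unit ball of $\R^d$ has volume $\alpha_d$.

The reach $\tau$ is the largest number such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. We use two results of Federer \cite[Theorems 4.8 and 4.18]{Fed59}. The map $\pi_M$ is continuous on $\{y: d(y,M)<\tau\}$, and
\begin{equation}\label{eq:federer}
|\pi_x^\perp(y-x)|\leq\frac{|y-x|^2}{2\tau}\qquad\text{for }x,y\in M,
\end{equation}
where $\pi_x^\perp$ is the orthogonal projection on the normal space at $x$.

Volumes are only needed to first order. As $r\to0$,
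\begin{equation}\label{eq:vol}
\sup_{x\in\R^D}\Vol(\BB_M(x,r))\sim\alpha_dr^d\sim\inf_{x\in M}\Vol(\BB_M(x,r)).
\end{equation}
Indeed, let $\delta>0$. By compactness, in a ball of fixed radius around any $p\in M$, the manifold is the graph of a $\delta$-Lipschitz map over its tangent plane. Projection on this plane divides volumes by a factor between $1$ and $(1+\delta)^d$. It sends any ball of radius $r$ into a $d$-ball of radius $r$, and for small $r$ the image of $\BB_M(p,r)$ contains a $d$-ball of radius $r/(1+\delta)$. This proves \eqref{eq:vol}. We will use freely the consequence that $cr^d\leq\mu(\BB(x,r))\leq Cr^d$ for $x\in M$ and $r\leq1$.

\section{Approximation by \texorpdfstring{$t$}{t}-convex hulls}\label{sec:approx}

Let $A\subseteq M$ be finite and nonempty, and let $\eps(A):=\sup_{x\in M}d(x,A)$. We show that $t^*(A)$ is close to $\eps(A)$, and then bound the latter for a random sample.

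\begin{lemma}\label{lem:hull}
If $y\in\Conv(t,A)$, then $d(y,A)\leq t$ and $d(y,M)\leq t^2/\tau$. In particular,
\begin{equation}\label{eq:defect}
h(t,A)\leq\eps(A)+t^2/\tau.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\sum_iw_ia_i$, a convex combination of points of $A$ lying in a closed ball of radius $t$. With $V:=\sum_iw_i|a_i-y|^2$, we have $\sum_iw_i|a_i-z|^2=V+|y-z|^2$ for every $z$. Taking for $z$ the center of the ball gives $d(y,A)^2\leq V\leq t^2$. Now take for $z$ a point of $M$ nearest to $y$. Then $y-z$ is normal at $z$ and $|y-z|\leq t$, so \eqref{eq:federer} gives
\[
|y-z|=\Big|\sum_iw_i\,\pi_z^\perp(a_i-z)\Big|\leq\frac{V+|y-z|^2}{2\tau}\leq\frac{t^2}{\tau}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:tstar}
\begin{enumerate}
\item If $\eps(A)<\tau$, then $t^*(A)\leq\eps(A)$.
\item If $t>t^*(A)$, then $d_H(\Conv(t,A),M)\leq t^2/\tau$. Moreover, $\eps(A)\leq t^*(A)+t^*(A)^2/\tau$.
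\end{enumerate}
\end{prop}

\begin{proof}
1. Let $\eps(A)<t<\tau$. The formula
\[
g(x):=\frac{\sum_{a\in A}(t-|x-a|)_+\,a}{\sum_{a\in A}(t-|x-a|)_+}
\]
defines a continuous map on $M$. As $g(x)$ is a convex combination of points of $A\cap\BB(x,t)$, it lies in $\Conv(t,A)$ and in $\BB(x,t)$. Hence $(s,x)\mapsto\pi_M((1-s)x+sg(x))$ is a homotopy from the identity of $M$ to $\pi_M\circ g$. A map homotopic to the identity of a closed connected manifold is onto, because $H_d(M;\mathbb Z/2)\neq0$ whereas $H_d(M\setminus\{x\};\mathbb Z/2)=0$ for every $x$ \cite[Theorem 3.26 and Proposition 3.29]{Hat02}. Thus $\pi_M(\Conv(t,A))=M$.

2. Each $x\in M$ is the projection of some $y\in\Conv(t,A)$. Lemma \ref{lem:hull} gives $|x-y|\leq t^2/\tau$, and with it the first claim. It also gives $d(x,A)\leq t+t^2/\tau$. Let $t$ decrease to $t^*(A)$.
\end{proof}

In particular $\eps(A)\leq2t^*(A)$. Since $n$ closed balls of radius $\eps(\XX_n)$ cover $M$, we have $1\leq Cn\,\eps(\XX_n)^d$. Hence there is $c_0>0$ such that every sample satisfies
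\begin{equation}\label{eq:floor}
t^*(\XX_n)\geq c_0n^{-1/d}.
\end{equation}
For a bound in the other direction, let $f_0\geq f_{\min}$ be the essential infimum of $f$, and set
\[
\rho_n:=\Big(\frac{\ln n}{\alpha_df_0\,n}\Big)^{1/d}.
\]
Note that $\rho_n=o(u_n)$.

\begin{lemma}\label{lem:cover}
If $\kappa>(1+b)^{1/d}$, then $\Pb(\eps(\XX_n)>\kappa\rho_n)=o(n^{-b})$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\kappa-\delta>(1+b)^{1/d}$. A maximal $\delta\rho_n$-separated subset of $M$ has $O(\rho_n^{-d})=o(n)$ points. If $\eps(\XX_n)>\kappa\rho_n$, the ball of radius $(\kappa-\delta)\rho_n$ around one of them contains no observation. By \eqref{eq:vol}, for large $n$ each such ball has mass at least $(1+b)\ln n/n$, so it is empty with probability at most $n^{-1-b}$.
\end{proof}

\section{Analysis of the selection procedure}\label{sec:selection}

We abbreviate $t^*(\XX_n)$, $t_\lambda(\XX_n)$, $\eps(\XX_n)$ and $h(t,\XX_n)$ to $t^*$, $t_\lambda$, $\eps$ and $h(t)$. Both inequalities in \eqref{eq:main} will follow from an estimate on the event
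\[
E_\gamma(t,\ell):=\big\{\Rad(\XX_n)\cap(t-\ell,t)\neq\emptyset\ \text{ and }\ h(t)\geq\gamma t-\ell\big\}.
\]

\begin{lemma}\label{lem:edge}
Fix $0\leq\gamma<1$, $\theta>\alpha_df_0$ and an integer $k\geq0$. There is $t_0>0$ such that, for large $n$, all $0<t\leq t_0$ and all $0<\ell\leq(1-\gamma)t/3$,
\begin{equation}\label{eq:edge}
\Pb\big(E_\gamma(t,\ell)^c\mid X_1,\dots,X_k\big)\leq
C\exp\Big(-c\,t^{-d}\,(1\wedge nt^d)(1\wedge n\ell^d)\,e^{-\theta n(\gamma t)^d}\Big).
\end{equation}
\end{lemma}

The factor $t^{-d}$ counts disjoint cells. The other three factors are the costs, in one cell, of a first endpoint, of a second endpoint, and of an empty ball between them.

\begin{proof}
\emph{The cells.} Let $\delta>0$. By Lebesgue's differentiation theorem, for almost every $x\in M$, the quantity $t^{-d}\int_{\BB_M(x,3t)}(f-f_0)$ tends to $3^d\alpha_d(f(x)-f_0)$ as $t\to0$. This limit is less than $\delta$ on a set of positive mass. So there are $t_0>0$ and $W\subseteq M$ with $\mu(W)>0$ such that $\int_{\BB_M(x,3t)}(f-f_0)\leq\delta t^d$ for all $x\in W$ and $t\leq t_0$. If $\delta$ and $t_0$ are small enough, \eqref{eq:vol} then gives
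\begin{equation}\label{eq:light}
\mu(\BB(p,\gamma t))\leq\theta(\gamma t)^d\qquad\text{whenever }\BB(p,\gamma t)\subseteq\BB(x,3t),\ x\in W
\end{equation}
(this is trivial if $\gamma=0$). A maximal $6t$-separated subset of $W$ has at least $ct^{-d}$ points. The balls of radius $3t$ around them are disjoint, and each has mass at most $Ct^d$. For $t_0$ small, we can therefore keep $K\geq ct^{-d}$ of these balls, called cells, whose union $U$ avoids $X_1,\dots,X_k$ and has mass at most $1/2$.

\emph{One cell.} Let $\PP$ be a Poisson process of intensity $n\mu$. Call a cell \emph{good} if it contains two points of $\PP$ whose distance is in $(2t-2\ell,2t)$, and such that the ball of radius $\gamma t-\ell$ around their midpoint lies in the cell and misses $\PP$. This depends only on the points of $\PP$ in the cell.

Consider the cell centered at $x$, and put $w:=(1-\gamma)t/3\geq\ell$. Reveal $\PP$ in $B_1:=\BB(x,w)$, and suppose that it has a point $y$ there. Since $M$ is connected and $t_0$ is small, some $z\in M$ satisfies $|z-y|=2t-\ell$. Let
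\[
p:=(y+z)/2,\qquad B_2:=\BB(z,\ell),\qquad B_3:=\BB(p,\gamma t).
\]
The three balls lie in $\BB(y,2t)$, hence in the cell. They are disjoint, because $B_1\subseteq\BB(y,2w)$ and $|p-y|=|p-z|=t-\ell/2>\gamma t+2w$. If $\PP$ has a point $y'$ in $B_2$ and none in $B_3$, then the pair $y,y'$ makes the cell good, its midpoint being within $\ell/2$ of $p$. By independence on disjoint sets, \eqref{eq:light} and the inequality $1-e^{-s}\geq(1\wedge s)/2$, each cell is good with probability at least
\[
q:=c\,(1\wedge nt^d)(1\wedge n\ell^d)\,e^{-\theta n(\gamma t)^d}.
\]
The event $F$ that no cell is good thus has probability at most $e^{-Kq}$.

\emph{Back to the sample.} Conditionally on $\#\PP=n-k$, the process $\PP$ has the law of $\{X_{k+1},\dots,X_n\}$. A good cell for this set implies $E_\gamma(t,\ell)$, as the cells avoid $X_1,\dots,X_k$. Since $F$ depends only on $\PP\cap U$,
\[
\Pb(F\mid\#\PP=n-k)\leq\Pb(F)\,\frac{\max_j\Pb(\#(\PP\setminus U)=j)}{\Pb(\#\PP=n-k)}\leq Ce^{-Kq}.
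\]
Indeed, $\#(\PP\setminus U)$ is Poisson with mean between $n/2$ and $n$, so both terms of the fraction are of order $n^{-1/2}$ by Stirling's formula.
\end{proof}

In the next two subsections, $\lambda<(1+b)^{-1/d}$, and we fix $\kappa$ with $(1+b)^{1/d}<\kappa<1/\lambda$. By Lemma \ref{lem:cover} and Proposition \ref{prop:tstar}, with probability $1-o(n^{-b})$,
\begin{equation}\label{eq:good}
t^*\leq\eps\leq\kappa\rho_n.
\end{equation}

\subsection*{Proof of the upper bound in \eqref{eq:main}}

Apply Lemma \ref{lem:edge} with $\gamma=0$, $k=0$ and $\ell=u_nt$. For $c_0n^{-1/d}\leq t\leq u_n$, the right-hand side of \eqref{eq:edge} is at most $C\exp(-c(t^{-d}\wedge nu_n^d))\leq Ce^{-c(\ln n)^2}$. Take a union bound over the $O(n)$ scales $t=u_n(1-u_n)^j$, $j\geq0$, in this range. As $(1-u_n)^{-2}\leq1+3u_n$ for large $n$, we find that, with probability $1-O(e^{-c(\ln n)^2})$,
\begin{equation}\label{eq:dense}
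\Rad(\XX_n)\text{ meets }[s,(1+3u_n)s]\quad\text{for every }s\in[c_0n^{-1/d},u_n/2].
\end{equation}

Assume \eqref{eq:good} and \eqref{eq:dense}, and let $n$ be large. By \eqref{eq:floor}, and since $t^*=o(u_n)$, we may take $s=(1+u_n)t^*/\lambda$. This yields $t\in\Rad(\XX_n)$ with $s\leq t\leq(1+5u_n)t^*/\lambda$. By \eqref{eq:defect} and Proposition \ref{prop:tstar},
\begin{equation}\label{eq:upper}
h(t)\leq\eps+\frac{t^2}{\tau}\leq t^*+\frac{(t^*)^2+t^2}{\tau}\leq(1+u_n)t^*\leq\lambda t.
\end{equation}
Hence $t_\lambda\leq t$.\qed

\subsection*{Proof of the lower bound in \eqref{eq:main}}

By \eqref{eq:good}, it is enough to show that $\Pb(t_\lambda\leq\kappa\rho_n)=O(n^{-m})$. Lemma \ref{lem:edge} gives nothing below the scale $n^{-2/d}$, and the next lemma makes up for this.

\begin{lemma}\label{lem:cluster}
Let $\lambda<1$. Almost surely, if $t_\lambda<\tau$, then some $m+2$ observations form a set of diameter at most $4t_\lambda$.
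\end{lemma}

\begin{proof}
By \eqref{eq:federer}, a sphere of radius less than $2\tau$ centered on $M$ meets $M$ transversally, so it has mass zero. Almost surely, then, those distances $|X_i-X_j|$, $i<j$, that are less than $2\tau$ are distinct.

Write $t=t_\lambda=r(\sigma)$, and let $S\supseteq\sigma$ be the set of observations at distance at most $\lambda t$ from $\Conv(\sigma)$. Its diameter is at most $4t$. The closed balls of radius $\lambda t$ centered on $S$ all meet the connected set $\Conv(\sigma)$, and they cover it because $h(t)\leq\lambda t$. Therefore $S$ has a spanning tree whose edges have length at most $2\lambda t$. If $L$ is the total length of this tree, every vertex is within $L/2$ of the midpoint of a longest path. Thus
\[
t\leq r(S)\leq L/2\leq(\#S-1)\lambda t.
\]
As $\lambda<1$, the tree has at least two edges. Their lengths differ, so the last inequality is strict. Hence $\#S-1>1/\lambda$, that is, $\#S\geq m+2$.
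\end{proof}

Choose $\gamma\in(\lambda,1/\kappa)$, then $\theta>\alpha_df_0$ and $0<\eta\leq(1-\gamma)/3$ such that
\[
\beta:=\frac{\theta(\gamma\kappa)^d}{\alpha_df_0}<1\qquad\text{and}\qquad\lambda(1+\eta)<\gamma-\eta.
\]
Let $0<t\leq\kappa\rho_n$, and put $v:=n^2t^d$ and $\zeta:=(1-\beta)/2$. We apply Lemma \ref{lem:edge} with $k=m+2$ and $\ell=\eta t$. If $nt^d\leq1$, the exponent in \eqref{eq:edge} is at most $-cv$. Otherwise it is at most $-c\rho_n^{-d}n^{-\beta}$, hence at most $-cv^\zeta$, because $\rho_n^{-d}\geq cn/\ln n$ and $v\leq Cn\ln n$. In both cases,
\begin{equation}\label{eq:onescale}
\Pb\big(E_\gamma(t,\eta t)^c\mid X_1,\dots,X_{m+2}\big)\leq Ce^{-c(v\wedge v^\zeta)}.
\end{equation}

Suppose that $t<t_\lambda\leq(1+\eta)t$. Then $h(t)\leq h(t_\lambda)\leq\lambda t_\lambda<(\gamma-\eta)t$, so $E_\gamma(t,\eta t)$ fails. Also, by Lemma \ref{lem:cluster}, some $m+2$ observations are within $6t$ of each other. For given indices, this has probability at most $Ct^{d(m+1)}$. Summing over the indices, and conditioning each time on the corresponding observations, we get
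\[
\Pb\big(t<t_\lambda\leq(1+\eta)t\big)\leq Cn^{m+2}t^{d(m+1)}e^{-c(v\wedge v^\zeta)}
=Cn^{-m}v^{m+1}e^{-c(v\wedge v^\zeta)}\leq Cn^{-m}\,(v\wedge v^{-1}).
\]
Now sum over $t=\kappa\rho_n(1+\eta)^{-j}$, $j\geq1$. The values of $v$ form a geometric progression of fixed ratio, so the sum of the $v\wedge v^{-1}$ is bounded independently of $n$. Hence $\Pb(t_\lambda\leq\kappa\rho_n)=O(n^{-m})$, and point 1 of Theorem \ref{thm:main} is proved.\qed

\subsection*{Proof of \eqref{eq:circle}}

On the circle, the procedure stops too early when one gap is much longer than the others. Here $\rho_n=\pi\tau\ln n/n$, so an arc of length $2\kappa\rho_n$ has mass $\kappa\ln n/n$. As $\lambda(1+b)>1$, we can choose $1<\kappa_1<\kappa_2<\kappa_3<\kappa_4<1+b$ with $\kappa_1<\lambda\kappa_2$. Put $x:=\kappa_4\ln n/n$ and $y:=\kappa_1\ln n/n$.

Let $V_i$ be the mass of the gap that follows $X_i$ counterclockwise. We have $\Pb(V_1>x)=(1-x)^{n-1}$ and
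\[
\Pb(V_1>x,\ V_2>y)=(1-x-y)^{n-1}\leq(1-x)^{n-1}(1-y)^{n-1}.
\]
Indeed, the arcs of masses $x$ and $y$ starting at $X_1$ and $X_2$ are disjoint with probability $1-x-y$, and the other $n-2$ points must avoid both. Let $G$ be the event that one gap has mass more than $x$ and all the others have mass at most $y$. Since $x>y$,
\[
\Pb(G)\geq n(1-x)^{n-1}\big(1-n(1-y)^{n-1}\big)=(1-o(1))\,n^{1-\kappa_4}.
\]
For large $n$, the events $G$ and \eqref{eq:dense} therefore hold together with probability at least $n^{-b}$. Assume that they do, and pick $t\in\Rad(\XX_n)$ with $t=(\kappa_2+o(1))\rho_n$.

If $\sigma\subseteq\XX_n$ and $r(\sigma)\leq\kappa_3\rho_n$, then $\pi_M(\Conv(\sigma))$ is an arc with endpoints in $\sigma$, of length at most $(2\kappa_3+o(1))\rho_n$. It is too short to contain the long gap, so it is made of short gaps. It follows that $t^*\geq\kappa_3\rho_n>t$. It also follows that each point of $\pi_M(\Conv(t,\XX_n))$ is within $\kappa_1\rho_n$ of the sample. By Lemma \ref{lem:hull}, $h(t)\leq\kappa_1\rho_n+t^2/\tau\leq\lambda t$. Hence $t_\lambda\leq t<t^*$.\qed

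\subsection*{Proof of \eqref{eq:sharp}}

We show that the clusters of Lemma \ref{lem:cluster} do occur. Let $k:=m+2$, $\eta:=\frac13\big(\lambda-\frac1{m+1}\big)>0$ and $t:=\delta n^{-2/d}$, where $\delta>0$ is a small constant. Given $X_1$, choose $z\in M$ at distance $2t$ from it, and let $p_1=X_1,p_2,\dots,p_k=z$ be equally spaced on the segment $[X_1,z]$. By Lemma \ref{lem:hull}, $d(p_i,M)\leq t^2/\tau$, so $\mu(\BB(p_i,\eta t))\geq ct^d$ for large $n$. With probability at least $ct^{d(m+1)}$, we thus have $X_i\in\BB(p_i,\eta t)$ for all $i\leq k$.

In that case $\sigma:=\{X_1,\dots,X_k\}$ has radius between $(1-\eta)t$ and $(1+\eta)t$. Every point of $\Conv(\sigma)$ is within $\eta t$ of the segment, hence within $t/(m+1)+2\eta t=(\lambda-\eta)t$ of $\sigma$. Therefore
\begin{equation}\label{eq:chain}
0<r(\sigma)\leq2t\qquad\text{and}\qquad d_H(\Conv(\sigma),\sigma)\leq\lambda r(\sigma).
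\end{equation}
Given $X_1,\dots,X_k$, the probability that some pair of observations not contained in $\sigma$ is at distance at most $4t$ is bounded by $Cn^2t^d$, which is at most $1/2$ for small $\delta$. Let $H$ be the event that \eqref{eq:chain} holds and that there is no such pair. Then $\Pb(H)\geq cn^{-2(m+1)}$. On $H$ we have $\Conv(r(\sigma),\XX_n)=\XX_n\cup\Conv(\sigma)$, so $t_\lambda\leq2t<t^*$ by \eqref{eq:floor}.

There is one such event for each set of $k$ indices. They are disjoint, since $\sigma$ is the set of observations having another observation within distance $4t$. Their union has probability at least $c\binom n{m+2}n^{-2(m+1)}$, which is of order $n^{-m}$.\qed

\begin{rem}\label{rem:repair}
The term $O(n^{-m})$ disappears if one discards the smallest scales in a data-driven way. Let $2\nu$ be the largest distance from an observation to its nearest neighbor, and restrict the infimum defining $t_\lambda$ to $t\geq\nu$. Then \eqref{eq:main} holds with probability $1-o(n^{-b})$ for all $b>0$ and $\lambda<(1+b)^{-1/d}$.

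For the upper bound, a point of $M$ at distance $\nu$ from the most isolated observation shows that $\nu\leq\eps$. The radius $t\geq\eps$ in \eqref{eq:upper} is therefore still allowed. For the lower bound, suppose that $\nu\leq s$. The observations with no earlier observation within $4s$ have distinct nearest neighbors, none of which is of the same kind. So at least $n/2$ observations lie within $4s$ of an earlier one. This has probability at most $2^n(Cns^d)^{n/2}\leq2^{-n}$ if $s$ is a small multiple of $n^{-1/d}$. Only $O(\ln n)$ scales of the geometric grid exceed $s/2$. They satisfy $v\geq cn$, so by \eqref{eq:onescale} each contributes at most $Ce^{-cn^\zeta}$.
\end{rem}

\section{Adaptivity of the estimator}\label{sec:adaptive}

We now deduce the risk bound of \cite[Theorem 6.2]{Div21}, which is stated there for $d\geq2$. Its original proof takes $b>2/d$, and so, for $d=2$ and $\lambda>1/2$, relies on the false case of the probability bound. Having no logarithmic loss, we can take $b=2/d$ instead.

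\begin{cor}\label{cor:adaptive}
Let $d\geq1$, $\mu\in\QQm$ and $0<\lambda<(1+2/d)^{-1/d}$. For large $n$,
\[
\E\big[d_H(\Conv(t_\lambda(\XX_n),\XX_n),M)\big]\leq
\frac{10}{\lambda^2(\alpha_df_{\min})^{2/d}\,\tau_{\min}}\Big(\frac{\ln n}{n}\Big)^{2/d}.
\]
\end{cor}

\begin{proof}
Let $b=2/d$. Then $m\geq b$, since $m\geq1$ always and $m\geq3$ if $d=1$. Apply Theorem \ref{thm:main}, and Lemma \ref{lem:cover} with $\kappa=3.1$. Outside an event of probability $O(n^{-2/d})=o(\rho_n^2)$, we get $t^*<t_\lambda\leq(3.1+o(1))\rho_n/\lambda$, and Proposition \ref{prop:tstar} bounds the loss by $(9.61+o(1))\rho_n^2/(\lambda^2\tau)$. On that event the loss is at most $\diam(M)$. Finally, $f_0\geq f_{\min}$ and $\tau\geq\tau_{\min}$.
\end{proof}

\section{Discussion and further work}

The selection procedure can stop too early for two reasons: an unusually large hole in the sample, or a tiny chain of $\lfloor1/\lambda\rfloor+2$ observations. On the circle the first is the more likely. When $d\geq2$ and $\lambda<2^{-1/d}$, one may take $b=m$ in Theorem \ref{thm:main}. The chains then dominate, and $\Pb(t_\lambda<t^*)$ is exactly of order $n^{-\lfloor1/\lambda\rfloor}$. We have not determined the exact exponent for $d\geq2$ and larger slopes. As in \cite{Div21}, the sample size from which the bounds apply depends on $\mu$; here the density enters through the set $W$ of Lemma \ref{lem:edge}. It would be interesting to make this dependence explicit under a continuity assumption on $f$.

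\end{document}
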